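# A short proof of the $n^{3/2}$ bound for node-private estimation of $G_{n,p}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $\varepsilon\ge400\log n/n$, we give a short proof that the parameter of $G_{n,p}$ can be estimated under $\varepsilon$-node privacy with expected error $O(1/n+\sqrt{\log n}/(n^{3/2}\varepsilon))$. The estimator is a single exponential mechanism, which is not computationally efficient. Its score is the size of a hitting set. A separate argument removes the logarithm and gives the minimax rate in this range of $\varepsilon$. We also show that two total variation theorems in the manuscript [M] are false as stated, and we prove a replacement for the first.

## 1 Node privacy on graphs

All graphs have vertex set $V=[n]$, with $n\ge2$, and $N=\binom n2$. The vertex distance $\delta_V(G,G')$ is the least size of a set $T$ with $G-T=G'-T$. A mechanism assigns to each graph $G$ a probability measure $\mu_G$ on $[0,1]$. It is *$\varepsilon$-private* if $\mu_{G'}\le e^{\varepsilon\delta_V(G,G')}\mu_G$ for all $G,G'$. We write $E_G(U)$ for the number of edges inside $U\subseteq V$. Logarithms are natural, and implied constants are absolute.

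Privacy will follow from two elementary facts.

**Proposition 1.1.** *Suppose that some nonempty vertex sets are marked in each graph, and that whether $U$ is marked in $G$ depends only on $U$ and the induced graph $G[U]$. Then the least size of a set meeting all marked sets is a $1$-Lipschitz function of $G$.*

*Proof.* If $S$ meets all marked sets of $G$, and $G-T=G'-T$, then $S\cup T$ meets all marked sets of $G'$. □

**Proposition 1.2** (exponential mechanism [MT]). *Let $\nu$ be a finite nonzero measure on $[0,1]$. Let $s_G(q)$ be bounded and measurable in $q$, and $1$-Lipschitz in $G$. Then $d\mu_G(q)\propto e^{-\varepsilon s_G(q)/2}\,d\nu(q)$ is $\varepsilon$-private.*

*Proof.* Passing from $G$ to $G'$ changes the weight and its integral each by a factor of at most $e^{\varepsilon\delta_V(G,G')/2}$. □

### 1.1 The minimax rate

The quantity of interest is
$$R=\inf_{\mu\ \varepsilon\text{-private}}\ \sup_{p\in[0,1]}\ \mathbb E_{G\sim G_{n,p},\,\hat p\sim\mu_G}|\hat p-p|.$$
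The main result of [M] is its Proposition 1.3, a version of which was published in [BCSZ]. It bounds $R$ by
$$O\Big(\frac1n+\max\Big\{p(1-p),\sqrt{\tfrac{\log n}{n}}\Big\}\frac{\sqrt{\log n}}{n^{3/2}\varepsilon}\Big).\tag{1.1}$$
Since $R$ is a supremum over $p$, we read (1.1) at the worst value of $p$. We also prove a bound for each individual $p$. Section 2.1 shows that two corrections to (1.1) are unavoidable:

- A hypothesis $\varepsilon\gtrsim\log n/n$ is needed. It is left out of [M].
- In a bound for individual $p$, the term $p(1-p)$ must be replaced by its square root.

The proof in [M, BCSZ] bounds the sensitivity of the edge density between pairs of homogeneous graphs, adds truncated Laplace noise, and applies an extension theorem. Polynomial-time estimators are given in [SU], with an extra error term of order $(\varepsilon n)^{-2}$ up to logarithms, and in [CDHS], using sum-of-squares. The closest earlier argument, and the shortest we know, is [LRSS, Appendix A.3]. It obtains a high-probability bound by combining the concentration lemma of [BCSZ] with a general theorem, which makes the statistic monotone and then runs the shifted inverse mechanism of [FDY].

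Scoring an output by how much data must be changed or deleted is an idea from [AD, FDY, LRSS], and hitting sets are used for this purpose in [SS]. Lemma 1.4 below is a variant of [M, Lemma 1.4]. Our contribution is the choice of sets to hit. Their tolerance depends on the candidate output and grows with the number of omitted vertices. This removes the need for an extension theorem, a comparison of two homogeneous graphs, a monotone statistic, or a preliminary estimate of $p$.

### 1.2 The $n^{3/2}$ upper bound

**Theorem 1.3.** *Let $400\log n/n\le\varepsilon\le1$. There is an $\varepsilon$-private mechanism, depending only on $n$ and $\varepsilon$, such that for every $p\in[0,1]$,*
$$\mathbb E_{G\sim G_{n,p},\,\hat p\sim\mu_G}(\hat p-p)^2=O\Big(\frac{p(1-p)}{n^2}+\max\Big\{p(1-p),\frac{\log n}{n}\Big\}\frac{\log n}{n^3\varepsilon^2}\Big).$$
*Consequently, for all $\varepsilon\ge400\log n/n$,*
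$$R=O\Big(\frac1n+\frac{\sqrt{\log n}}{n^{3/2}\varepsilon}\Big).$$

Put
$$\tau(q)=6\sqrt{q(1-q)\,n\log n+\log^2n}.$$
On $[0,1]$ we have $1\le\tau\le6n$ and $|\tau'|\le3n$. We need one concentration estimate.

**Lemma 1.4.** *Let $G$ be uniform among the graphs with $m$ edges, and let $r=m/N$. With probability at least $1-4n^{-5}$,*
$$\Big|E_G(U)-r\tbinom{|U|}2\Big|\le\tau(r)\,(n-|U|)\qquad\text{for all }U\subseteq V.\tag{1.2}$$

*Proof.* The case $U=V$ is trivial, so let $n-|U|=k\ge1$ and write $\tau=\tau(r)$. At most $kn$ pairs are not contained in $U$. The left side of (1.2) is the deviation from its mean of the number of edges among these pairs. Bernstein's inequality holds for sampling without replacement [H, Theorem 4], so $U$ fails with probability at most
$$2\exp\Big(-\frac{k^2\tau^2}{2kn\,r(1-r)+2k\tau/3}\Big)\le2n^{-6k}.$$
Here we used $nr(1-r)\le\tau^2/(36\log n)$ and $\tau\le\tau^2/(6\log n)$. Now sum over the at most $n^k$ choices of $U$, and over $k\ge1$. □

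*Proof of Theorem 1.3.* Say that $U$ *refutes* $q$ in $G$ if
$$\Big|E_G(U)-q\tbinom{|U|}2\Big|>2\tau(q)\Big(n-|U|+\frac1\varepsilon\Big).$$
Let $s_G(q)$ be the least size of a set meeting every $U$ that refutes $q$. Let $\mu_G$ have density proportional to $e^{-\varepsilon s_G(q)/2}$ on $[0,1]$. By Propositions 1.1 and 1.2, this mechanism is $\varepsilon$-private.

Fix a graph $G$ of edge density $r$ that satisfies (1.2), and write
$$\tau=\tau(r),\qquad a=\frac{\tau}{\varepsilon N},\qquad x=|q-r|.$$
The hypothesis on $\varepsilon$ forces $n\ge7$. Hence $\varepsilon(n-1)\ge336\log n$ and $n^{-2}\le a\le\tau/(6n)\le1$.

*Nearby values have score zero.* If $x\le a$, then $\tau(q)\ge\tau-3na\ge\tau/2$. By (1.2), every $U$ satisfies
$$\Big|E_G(U)-q\tbinom{|U|}2\Big|\le\tau(n-|U|)+aN=\tau\Big(n-|U|+\frac1\varepsilon\Big).$$
So nothing refutes $q$, and $s_G(q)=0$. The normalizing integral of $\mu_G$ is therefore at least $a$.

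*Distant values have large score.* Let $S$ attain $s_G(q)$, and put $t=|S|+1/\varepsilon$. The set $U=V\setminus S$ misses $S$, so it does not refute $q$. Together with (1.2), this gives
$$x(N-nt)\le x\tbinom{|U|}2\le(2\tau(q)+\tau)\,t\le(3\tau+6nx)\,t.$$
Thus $xN\le(3\tau+7nx)t$, so either $xN\le6\tau t$ or $N\le14nt$. It follows that
$$\varepsilon s_G(q)+1=\varepsilon t\ge\min\{x/(6a),\ 12\log n\}.$$

By these two estimates, the density of $\mu_G$ is at most $\frac2a\big(e^{-x/(12a)}+n^{-6}\big)$. Since $n^{-6}\le a^3$, integration gives $\mathbb E_{\mu_G}(\hat p-r)^2=O(a^2)$. Graphs violating (1.2) contribute at most $4n^{-5}\le4a^2$. Hence, for a uniform graph with $rN$ edges,
$$\mathbb E(\hat p-r)^2=O(a^2)=O\Big(\Big(r(1-r)+\frac{\log n}n\Big)\frac{\log n}{n^3\varepsilon^2}\Big).\tag{1.3}$$

Given its number of edges, $G_{n,p}$ is uniform. Its density $r$ satisfies $\mathbb E\,r(1-r)\le p(1-p)$ and $\mathbb E(r-p)^2=p(1-p)/N$. Averaging (1.3) proves the first claim, and Cauchy–Schwarz gives the bound on $R$. For $\varepsilon>1$ and large $n$, use the mechanism with $\varepsilon=1$. For bounded $n$ the bound on $R$ is trivial. □

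This completes the proof of the main result. The remaining sections concern its sharpness.

### 1.3 Removing the logarithm

A different family of marked sets gives the exact order of $R$. To our knowledge the upper bound below is new. The averaging of scores in its proof is related to the Subset-Extension mechanism of [LRSS].

**Theorem 1.5.** *If $\varepsilon\ge400\log n/n$, then $R=\Theta\big(\frac1n+\frac1{n^{3/2}\varepsilon}\big)$.*

*Proof.* The lower bound is proved in Section 2.1. For the upper bound we may assume that $n$ is large. Since $R$ is nonincreasing in $\varepsilon$, we may also assume $\varepsilon\le n^{-1/2}$.

A *half* is a set $U$ of $\lceil n/2\rceil$ vertices. It contains $B\ge n^2/10$ pairs, and its density is $E_G(U)/B$. For real $t$, let $h_G(t)$ be the least size of a set meeting all halves of density greater than $t$. Put $w=3/\sqrt n$ and
$$F_q(G)=\frac1{4w}\int_{q-2w}^{q+2w}h_G(t)\,dt,\qquad\varphi_q(p)=\mathbb E_{G\sim G_{n,p}}F_q(G).$$
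The function $F_q$ is $1$-Lipschitz by Proposition 1.1, and adding edges cannot decrease it.

**Claim 1.6.** *For all $p,q\in[0,1]$ we have $|\varphi_q(p)-\varphi_q(q)|\le n^{3/2}|p-q|$. If $|p-q|\ge100/n$, then also*
$$|\varphi_q(p)-\varphi_q(q)|\ge\tfrac1{100}\min\{n^{3/2}|p-q|,\ n\}.$$

*Proof.* Give the pairs independent uniform labels in $[0,1]$, and let $G_p$ consist of the pairs with label at most $p$.

Adding an edge $e$ gives $h_{G+e}(t)\le h_G(t-1/B)$, so it raises $F_q$ by at most $n/(4wB)\le n^{-1/2}$. On average $G_p$ and $G_q$ differ in $N|p-q|$ edges. This proves the first bound.

Now let $|p-q|\ge100/n$. By the Hoeffding and Chernoff bounds, the following two statements hold for all halves, except with probability $2^n(2e^{-1.8n}+e^{-1.25n})\le1/2$:

- The density in $G_q$ lies in $[q-w,q+w]$.
- The densities in $G_p$ and $G_q$ differ by at least $\Delta:=\min\{|p-q|/2,\,w\}$.

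By the first statement, $h_{G_q}$ is at least $n/2$ to the left of $q-w$ and vanishes to the right of $q+w$. Shifting the window of integration by $\Delta$, in either direction, therefore changes its integral by at least $\Delta n/2$. By the second statement, $h_{G_p}(t)\ge h_{G_q}(t-\Delta)$ if $p>q$, and $h_{G_p}(t)\le h_{G_q}(t+\Delta)$ if $p<q$.

Hence $|F_q(G_p)-F_q(G_q)|\ge\Delta n/(8w)$ with probability at least $1/2$. This difference is always zero or of the sign of $p-q$. Its mean thus has absolute value at least $\Delta n/(16w)$, which gives the second bound. □

Let $b=100/(n^{3/2}\varepsilon)$, so that $b\ge100/n$. Apply Proposition 1.2 with counting measure on the multiples of $b$ in $[0,1]$, and with the score $s_G(q)=|F_q(G)-\varphi_q(q)|$.

The graph $G\sim G_{n,p}$ consists of $n$ independent *blocks*, where block $i$ records the edges from $i$ to earlier vertices. Changing one block moves $G$ by vertex distance at most $1$. By the bounded differences inequality [McD], every $c$-Lipschitz function $f$ satisfies
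$$\mathbb Ee^{\lambda(f-\mathbb Ef)}\le e^{\lambda^2c^2n/8},\qquad\operatorname{Var}f\le c^2n/4.$$

Choose a grid point $q_0$ within $b$ of $p$. The first bound of the claim gives $\varepsilon\,\mathbb Es_G(q_0)\le\varepsilon(\sqrt n/2+n^{3/2}b)\le101$. Also $\mathbb Es_G(q)\ge|\varphi_q(p)-\varphi_q(q)|$. So, by the second bound, every grid point $q$ with $|q-p|\ge b$ satisfies
$$\mathbb P(\hat p=q)\le\mathbb Ee^{\varepsilon(s_G(q_0)-s_G(q))/2}\le e^{\varepsilon^2n/8+101/2-\varepsilon\mathbb Es_G(q)/2}=O\big(e^{-|q-p|/(2b)}+n^{-2}\big).$$
Summing over the at most $n$ grid points gives $\mathbb E|\hat p-p|=O(b+1/n)$. □

## 2 Lower bounds

### 2.1 Two-point bounds

Fix an $\varepsilon$-private mechanism, and let $\rho(p)$ be its expected absolute error on $G_{n,p}$.

**Proposition 2.1.** *For every coupling $(G,G')$ of $G_{n,p}$ and $G_{n,p'}$,*
$$\rho(p)+\rho(p')\ge|p-p'|\ \mathbb Ee^{-\varepsilon\delta_V(G,G')}.$$

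*Proof.* Combine $\mu_{G'}\ge e^{-\varepsilon\delta_V(G,G')}\mu_G$ with $|\hat p-p|+|\hat p-p'|\ge|p-p'|$. □

*The range of $\varepsilon$.* Taking $p=0$ and $p'=1$ gives $R\ge e^{-\varepsilon n}/2$. At $\varepsilon=\log n/(2n)$ this equals $1/(2\sqrt n)$, whereas (1.1) is $O(1/\sqrt{n\log n})$. So (1.1) fails without a restriction on $\varepsilon$.

*The sampling term.* The Kullback–Leibler divergence of $\mathrm{Ber}(p')$ from $\mathrm{Ber}(p)$ is at most $(p'-p)^2/(p(1-p))$. For $p=1/2$ and $p'=p+1/(2n)$, Pinsker's inequality therefore gives a coupling with $\mathbb P(G=G')\ge1/2$. Hence $R\ge1/(8n)$.

*The privacy term.* We follow the coupling argument of [AJKSZ, CDHS]. Let $0<p\le1/2$ and $p'=p+\sqrt p/(n^{3/2}\varepsilon)\le1$. By Pinsker's inequality, corresponding blocks of the two graphs can be coupled to differ with probability at most $1/(\varepsilon n)$. Coupling the blocks independently gives $\mathbb E\delta_V(G,G')\le1/\varepsilon$. By Jensen's inequality,
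$$\rho(p)+\rho(p')\ge\frac{\sqrt p}{e\,n^{3/2}\varepsilon}.$$
Taking $p=1/2$ completes the proof of Theorem 1.5.

For $p=n^{-1/2}$ and $\varepsilon=n^{-0.9}$, the right side is $n^{-0.85}/e$, while (1.1) is $O(1/n)$ at both $p$ and $p'$. So (1.1) cannot hold for each individual $p$ as written.

### 2.2 The maximum-degree models

Let $G(n,M)$ denote the uniform graph with $M$ edges. Let $1\le C=o(\sqrt n)$, and put
$$k_i=\Big\lceil\sqrt{\tfrac n2\log(n/i)}\Big\rceil,\qquad k=\sum_{i\le C}k_i,\qquad M=\Big\lfloor\frac{N-k}2\Big\rfloor.$$
Let $\mathbb P_1$ be the law of $G(n,M)$. To sample from $\mathbb P_2$, draw $G'\sim G(n,M+k)$ and order its vertices by decreasing degree. Then, for $i\le C$, delete $k_i$ random edges at the $i$-th vertex, or all its edges if there are fewer.

Theorems 2.1 (for $C=1$) and 2.3 of [M] assert that $\mathrm{TV}(\mathbb P_1,\mathbb P_2)\to0$. They are false, because the maximum degree distinguishes the two models.

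**Proposition 2.2.** *For every such $C$, $\liminf_n\mathrm{TV}(\mathbb P_1,\mathbb P_2)\ge1/e$.*

*Proof.* Put $\sigma_n=\sqrt{n/(8\log n)}$. Bollobás [B] showed that there is a sequence $t_n\sim n/2$ with the following property. For each fixed $y$, the number of vertices of $G_{n,1/2}$ with degree above $t_n+y\sigma_n$ converges in law to a Poisson variable of mean $e^{-y}$.

The same holds for $G(n,M)$ and $G(n,M+k)$. To see this, build all three graphs from common uniform labels. Since $k=o(n\log n)$, with probability $1-o(1)$ they all lie between the graphs with parameters $1/2\pm\log n/n$. The difference of those two graphs is a copy of $G_{n,2\log n/n}$, whose maximum degree is $O(\log n)=o(\sigma_n)$ with probability $1-o(1)$.

Let $A$ be the event that some degree exceeds $t_n$. Then $\mathbb P_1(A)\to1-1/e$. Under $\mathbb P_2$, the event $A$ requires $G'$ to have two degrees above $t_n$, or one above $t_n+k_1$. Since $k_1/\sigma_n\to\infty$, we get $\limsup\mathbb P_2(A)\le1-2/e$. □

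### 2.3 The 1-distance case

The conclusion of [M, Theorem 2.1] becomes true, with the same $k$, if edges are deleted at a different vertex.

**Theorem 2.3.** *Let $1\le k\le0.9\sqrt{n\log n}$, $M=N/2+o(n)$ and $d=\lfloor(n-k)/2\rfloor$. Draw $G'\sim G(n,M+k)$. If it has a vertex of degree $d+k$, choose one uniformly and delete $k$ uniformly chosen edges at it. The total variation distance between the resulting law and $G(n,M)$ tends to $0$.*

*Proof.* Let $X$ count the vertices of degree $d$ in $G(n,M)$, and let $X'$ count those of degree $d+k$ in $G(n,M+k)$. Choose uniformly a triple $(G,v,G')$ such that $G$ has $M$ edges, $v$ has degree $d$ in $G$, and $G'$ arises from $G$ by adding $k$ edges at $v$.

The laws of $G$ and $G'$ have densities $X/\mathbb EX$ and $X'/\mathbb EX'$ relative to the two uniform models. Given $G'$, the graph $G$ is produced by the stated deletion rule. It therefore suffices to show that both densities tend to $1$ in $L^1$.

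For distinct vertices $u,v$ of $G(n,M)$,
$$\mathbb P(\deg u=d)=\frac{\binom{n-1}d\binom{N-n+1}{M-d}}{\binom NM},\qquad
\mathbb P(\deg u=\deg v=d)=\sum_{j=0}^1\frac{\binom{n-2}{d-j}^2\binom{N-2n+3}{M-2d+j}}{\binom NM}.$$
We use the estimate $\binom\ell i\sim2^\ell\sqrt{2/(\pi\ell)}\,e^{-(2i-\ell)^2/(2\ell)}$, valid for $|2i-\ell|=o(\ell^{2/3})$. It shows that the two probabilities are asymptotic to $\beta$ and $\beta^2$, where $\beta=\sqrt{2/(\pi n)}\,e^{-k^2/(2n)}$.

Since $n\beta\to\infty$, we obtain $\operatorname{Var}X=o((\mathbb EX)^2)$. The same calculation applies to $X'$. □

Thus $G(n,M)$ and $G(n,M+k)$ can be coupled within vertex distance $1$ with probability $1-o(1)$. For fixed $\varepsilon$, the argument of Proposition 2.1 then shows that estimating $m/N$ from $G(n,m)$ has worst-case error at least of order $e^{-\varepsilon}\sqrt{\log n}/n^{3/2}$. So the logarithm in (1.3) is necessary for fixed $\varepsilon$.

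Composing these couplings places the two uniform models of Section 2.2 within distance $C$ with probability $1-o(1)$, for each fixed $C$. We do not prove such a coupling for growing $C$.
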